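\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\Fb}{\overline F}
\newcommand{\Nb}{\overline N}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\bW}{\mathbb W}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bD}{\mathbb D}

\title{Self-reporting and screening in a queue:\\ Valid inference without independence or stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data on patience in an emergency department mix exact, right-censored and left-censored observations, because some patients announce that they are leaving and others do not. The existing theory treats the patients' records as independent. In a queue, however, each waiting time depends on the patience of other patients, and the system may react to its own records. We prove that the nonparametric maximum likelihood estimator nevertheless has a cube-root Chernoff limit, and the likelihood ratio statistic has the pivotal Banerjee--Wellner limit, at every point outside a set of Hausdorff dimension zero. The waiting times need only have a regular density, which may be random and need not converge. No stationarity, mixing or law of large numbers is assumed, and the procedures need no correction. For each sample size $n$, the points at which coverage is wrong by more than $\eps$ fit into a bounded number of intervals of length $n^{-1/3}$, uniformly over systems. An example shows that exceptional points can occur and that this length has the right order. We also treat kernel estimators, and verify the assumptions for multi-server queues with time-varying, history-dependent rates.
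\end{abstract}

\section{Introduction}

We are concerned with confidence intervals for a failure-time distribution when a failure is either reported as it happens or discovered at a later inspection. \citet{Y18} introduced a model for such data in order to learn how long patients are willing to wait in an emergency department (ED). A patient who is called and served gives a lower bound on the patience time. A patient who reports leaving gives its exact value. A patient who is called and found to have left gives an upper bound. For independent and identically distributed (i.i.d.) records, they constructed a kernel estimator of the patience distribution $F$ and found its rate of convergence.

The records of an ED are not i.i.d., even if the patience times are. A patient who leaves shortens the wait of everyone behind. Demand drifts, and a hospital that sees many patients leave changes its staffing. Thus the inspection times depend on the outcomes being studied. The usual remedy is to assume \emph{stability}, meaning that the amount of information in the sample is asymptotically nonrandom. This is hard to justify from one history of one hospital. Without it, even the standard interval for a binomial proportion can have very poor coverage.

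We show that pointwise nonparametric inference on $F$ needs essentially no such assumption. We allow the system to decide whom to call, and when, by any rule based on its past records, provided that the waiting times have a regular random density. The statistician maximizes the likelihood as if the records were i.i.d.\ and inverts the likelihood ratio test. Theorem~\ref{thm:main} states that the resulting interval for $F(t)$ has asymptotically exact coverage for all $t$ outside a set of Hausdorff dimension zero. It also bounds the set of bad points at each sample size, uniformly over systems, and even after conditioning on an event of non-negligible probability. It follows that, in the single data set at hand, the $95\%$ intervals cover about $95\%$ of the curve. Theorem~\ref{thm:sharp} shows that the exceptional set cannot be removed.

The reason is as follows. The error at $t$ is driven by the calls made in a short window around $t$, and disjoint windows carry orthogonal noise. Feedback can distort the law of the error only by correlating this noise with the density of waiting times at $t$. That density is nearly the same random variable for very many windows. By Bessel's inequality it can be appreciably correlated with only a bounded number of them.

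The limit theory for the maximum likelihood estimator in this model appears to be new even for i.i.d.\ records, where it also quantifies the value of self-reporting. After presenting it, we prove asymptotic normality of the estimator of \citet{Y18} under the same kind of feedback, and we verify the assumptions for queues.

\section{Brief Literature Review}

For i.i.d.\ current status data, the cube-root limit of the maximum likelihood estimator (MLE) is given in \citet{GW92}, and the limit of the likelihood ratio is due to \citet{BW01}. \citet{GMW08} treat competing risks that are all subject to current status censoring. Models that combine an exactly observed event with an inspected one are studied by \citet{LJ03} and \citet{GGW19}. For screening, \citet{W89} suggested replacing a self-report by the result of the next scheduled inspection. Dependent designs are less well understood. \citet{BDF24} obtain rates for monotone regression on a Harris recurrent Markov chain. \citet{SBMR26} obtain Chernoff and likelihood ratio limits with a covariate that depends on past responses, using many independent trajectories of bounded length.

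In service systems, \citet{B05} estimate patience by the Kaplan--Meier method, and \citet{CYG19} study silent abandonment in chat services. \citet{IRM23} and \citet{BMR23} account for the dependence created by the queue. They consider parametric patience distributions in specified queueing models with unobserved balking.

The stability condition for adaptively collected data goes back to \citet{LW82}; \citet{S26} give a recent weakening. When it fails, one commonly reweights the data \citep{H21} or uses wider, time-uniform intervals \citep{HRMS21}. Normal limits for kernel estimators with random information are known under structural assumptions such as null recurrence \citep{KT01}. We keep the classical procedures and assume no model for the dynamics.

Our proofs borrow the product martingale of martingale central limit theory \citep{HH80}, Groeneboom's switching relation \citep[see][]{GW92}, and the treatment of the constraint by a Lagrange multiplier \citep{GJ15}. The orthogonality argument is related to R\'enyi's theory of mixing sequences \citep{R58} and, in spirit, to information bounds on selection bias \citep{RZ20}.

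\section{The Model}\label{sec:model}

Patients are numbered in order of arrival. Patient $i$ has a patience time $T_i$ and a reporting indicator $Y_i$, and the pairs $(T_i,Y_i)$ are i.i.d. Let $F$ and $f$ be the distribution function and density of $T$, let $\Fb=1-F$, and let $q(t)=pr(Y=1\mid T=t)$. Both $f$ and $q$ are unknown. Put $b=(1-q)f$ and
\[
A(t)=\int_0^tqf,\qquad B(t)=\int_0^tb,\qquad S=1-A,\qquad R=\frac BS,\qquad V=\frac B{\Fb}=\frac R{1-R}.
\]
Then $F=A+B$. The quantity $R(t)$ is the probability that a patient who has not reported by time $t$ has left, and $V(t)$ is the corresponding odds.

The \emph{age} of a patient is the time since arrival. Patients join a list on arrival and leave it when they report or are called. A patient with $Y_i=1$ who is still on the list reports at age $T_i$. A patient who leaves silently stays on the list. The \emph{record} is the chronological sequence of arrivals, reports and calls, with their times, the patients involved, and the outcome (present or absent) of each call.

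A \emph{system} consists of a random element $\Xi$, independent of all the pairs $(T_i,Y_i)$, and a rule. The element $\Xi$ holds everything exogenous, such as service requirements and the environment. After each event the rule plans the next action and its time, possibly the present instant, as a measurable function of $\Xi$ and the record so far. An action is either the arrival of the next patient or a call to a patient on the list. If a report comes first, a new plan is made. We assume that there are infinitely many arrivals, but only finitely many in each bounded period. Service on arrival is a call at age $0$.

Let $U_i$ be the age at which patient $i$ leaves the list. Following \citet{Y18}, we distinguish patients who are served ($\mathcal C=1$), who report ($\mathcal C=2$), and who are found absent ($\mathcal C=3$), and we work on a segment $(0,\tau]$. For the first $n$ patients and $I\subset(0,\tau]$, define
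\[
N_j(I)=\#\{i\le n:U_i\in I,\ \mathcal C_i=j\},\qquad N=N_1+N_3,\qquad M(I)=N_3(I)-\int_IV\,dN_1 .
\]
Also let $N_0=\#\{i\le n:U_i>\tau\}$ and $\Nb(s)=\#\{i\le n:U_i\ge s\}$. Thus $N$ counts the observed waiting times, and $M$ is the noise in the outcomes of the calls.

Fix a compact interval $J\subset(0,\tau)$. Our assumptions are these.
\begin{enumerate}[({A}1)]
\item $F(\tau)<1$, and $b$ is continuous and positive on a neighbourhood of $J$.
\item There are constants $L\ge1$ and $\kappa\in(0,1]$, and random functions $\gamma_n:(0,\tau]\to[0,L]$, such that for all $n$, all $u,v$ and all intervals $I\subset(0,\tau]$,
\[
E|\gamma_n(u)-\gamma_n(v)|\le L|u-v|^\kappa,\qquad E\Big\{N(I)-n\int_I\gamma_n\Big\}^4\le L(1+n|I|)^2 .
\]
\item There is a function $\omega$ with $\omega(0+)=0$ such that $pr\{\min(\gamma_n(t),N_0/n)<c\}\le\omega(c)$ for all $t\in J$, $c>0$ and $n\ge1/c$.
\end{enumerate}
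Assumption (A2) says that the waiting times have a density $\gamma_n$, up to ordinary counting error. This density may depend on all the outcomes, and it need not converge in any sense. Assumption (A3) says that there are data at the ages of interest. Both are verified for queues in Section~\ref{sec:queue}. In the i.i.d.\ model, $\Xi$ is a sequence of waiting times with density $g$, and $\gamma_n=gS$. There (A2) and (A3) hold if $gS$ is H\"older continuous, $g>0$ on $J$, and waits longer than $\tau$ have positive probability.

Throughout, $(f,q)$ is fixed and satisfies (A1), and $\cS$ is the class of systems that satisfy (A2) and (A3) with given $L$, $\kappa$ and $\omega$. Constants $C$, and the $O_p$ bounds in the lemmas, are uniform over $\cS$ and over $t\in J$.

Number the calls chronologically. Let call $k$ be made to patient $i_k$ at age $w_k$, and let $\delta_k=1$ if that patient is absent and $\delta_k=0$ otherwise. Let $\cG_{k-1}$ be generated by the first $k-1$ calls, their outcomes, and $(i_k,w_k)$. Put $\xi_k=\delta_k-V(w_k)(1-\delta_k)$ if call $k$ takes place and $w_k\le\tau$, and $\xi_k=0$ otherwise. Then $M(I)=\sum_k\xi_k1\{i_k\le n,\,w_k\in I\}$.

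\begin{lem}\label{lem:basic}
For every system in $\cS$:
\begin{enumerate}[i)]
\item $E(\xi_k\mid\cG_{k-1})=0$, and $E(\xi_k^2\mid\cG_{k-1})=V(w_k)$ when $w_k\le\tau$.
\item If $I\subset(0,\tau]\cap[t-r,t+r]$ is an interval with $|I|\ge1/n$, then
\[
E\sup_{I'\subset I}M(I')^4\le C(n|I|)^2,\qquad E\Big|\frac{N(I)}{n|I|}-\gamma_n(t)\Big|\le C\{r^\kappa+(n|I|)^{-1/2}\},
\]
where the supremum is over subintervals.
\item $\sup_{w\le\tau}\big|\int_0^wdN_2/\Nb+\log S(w)\big|=O_p(n^{-1/2})$.
\end{enumerate}
\end{lem}
This is proved in Appendix~\ref{app:basic}.

\section{Likelihood estimation}\label{sec:mle}

The decisions of the system contribute factors to the likelihood that do not involve $f$ or $q$. We therefore use the same log-likelihood as for i.i.d.\ records,
\[
\ell(A',B')=\int\log(1-A'-B')\,dN_1+\int\log\Delta A'\,dN_2+\int\log B'\,dN_3+N_0\log\{1-A'(\tau)\}.
\]
Here $A'$ and $B'$ are nondecreasing right-continuous functions that vanish at $0$ and satisfy $A'(\tau)+B'(\tau)\le1$, and $\Delta A'$ denotes a jump. Maximizing $\ell$ is a concave problem, and a maximizer can be chosen to jump only at observed ages. Let $(\wh A,\wh B)$ be any measurable choice of this kind, and put $\wh F_n=\wh A+\wh B$. The likelihood ratio statistic is
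\[
\lambda_n(t,\theta)=2\Big\{\max\ell-\max_{A'(t)+B'(t)=\theta}\ell\Big\},\qquad \lambda_n(t)=\lambda_n(t,F(t)).
\]

The two components of the MLE are coupled, so that $\wh A$ is in general not the Kaplan--Meier estimator. The next lemma shows that it still converges at the parametric rate. To handle the constraint, we add a multiplier $\nu$ and let $(\wh A_\nu,\wh B_\nu)$ be any maximizer of $\ell(A',B')+\nu\{A'(t)+B'(t)\}$ that jumps only at observed ages, $t$ and $\tau$.

\begin{lem}\label{lem:A}
$\sup_{|\nu|\le\sqrt n}\ \sup_{w\le\tau}|\wh A_\nu(w)-A(w)|=O_p(n^{-1/2})$.
\end{lem}
The proof is in Appendix~\ref{app:A}.

We next describe the limits. Let $\bW$ be a standard two-sided Brownian motion and set
\begin{equation}\label{eq:Theta}
\Theta(x)=\min_{z\le0}\{\bW(z)+z^2-2xz\}-\min_{z\ge0}\{\bW(z)+z^2-2xz\}.
\end{equation}
This function is an increasing homeomorphism of $\mathbb R$. Define
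\begin{equation}\label{eq:ZD}
\bZ=\Theta^{-1}(0),\qquad \bD=4\int_{\bZ}^0\Theta(x)\,dx .
\end{equation}
We check in Appendix~\ref{app:main} that $\bZ$ has Chernoff's distribution, that $\bD$ is the variable of \citet{BW01}, and that neither has atoms. Let $d_\alpha$ be the $1-\alpha$ quantile of $\bD$. The confidence interval and the standardized error are
\[
CI_n(t)=\{\theta:\lambda_n(t,\theta)\le d_\alpha\},\qquad
Z_n(t)=\Big\{\frac{n\gamma_n(t)}{4b(t)B(t)\Fb(t)}\Big\}^{1/3}\{\wh F_n(t)-F(t)\}.
\]
The interval requires no bandwidth and no knowledge of the system.

\begin{thm}\label{thm:main}
Assume (A1).
\begin{enumerate}[i)]
\item For each system in $\cS$ there is a nonrandom set $\mathcal N\subset J$ of Hausdorff dimension zero such that, for every $t\in J\setminus\mathcal N$,
\begin{equation}\label{eq:main}
(Z_n(t),\lambda_n(t))\to(\bZ,\bD)\quad\text{in distribution}.
\end{equation}
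In particular, $pr\{F(t)\in CI_n(t)\}\to1-\alpha$ for these $t$.
\item For each $\eps>0$ there is $K<\infty$ with the following property. For every $n$, every system in $\cS$ and every event $\cA$, the set of $t\in J$ at which
\[
\sup_x\big|pr\{\lambda_n(t)\le x,\ \cA\}-pr(\bD\le x)\,pr(\cA)\big|>\eps
\]
is covered by $K$ intervals of length $n^{-1/3}$. The same holds for $Z_n(t)$ and $\bZ$.
\item If the sequence $\{\gamma_n(t)\}_{n\ge1}$ is relatively compact in $L^1$, then \eqref{eq:main} holds at $t$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
Uniformly over $\cS$, $\ |J|^{-1}\int_J1\{F(t)\in CI_n(t)\}\,dt\to1-\alpha$ in probability.
\end{cor}
Both results are proved in Appendix~\ref{app:main}.

Suppose that $N(I)/n$ converges in probability for each interval $I$, possibly to a random limit. Then $\gamma_n(t)$ is Cauchy in $L^1$ by Lemma~\ref{lem:basic}.ii), and part iii) applies at every $t\in J$. This covers i.i.d.\ records and all stationary systems in $\cS$, with no mixing condition. When $q\equiv0$, Theorem~\ref{thm:main} is a result on current status data, or monotone binary regression, with adaptively chosen design points.

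For i.i.d.\ records the error has scale $\{4bB\Fb/(ngS)\}^{1/3}$. If each self-report is replaced by the status at the scheduled inspection, one obtains current status data, with scale $\{4fF\Fb/(ng)\}^{1/3}$. Using the reports is thus worth multiplying the sample size by $fFS/(bB)\ge1$. For constant $q$ this factor is $(1-qF)/(1-q)^2$.

The exceptional set in part i) can be large in the sense of category, and the length $n^{-1/3}$ in part ii) cannot be replaced by one of smaller order.

\begin{thm}\label{thm:sharp}
Assume (A1) and let $\alpha,\eps\in(0,1)$. There is a system satisfying (A2) and (A3) such that:
\begin{enumerate}[i)]
\item $\liminf_n pr\{F(t)\in CI_n(t)\}\le\eps$ for all $t$ in a dense $G_\delta$ subset of $J$.
\item For some $c>0$ and infinitely many $n$, the coverage probability is below $\eps$ throughout an interval of length $cn^{-1/3}$.
\end{enumerate}
\end{thm}
The construction is given in Appendix~\ref{app:sharp}.

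\section{Kernel estimation}\label{sec:kernel}

When $R$ is smooth, a kernel estimator can converge faster than the MLE, and our argument applies to it as well. Let $\cK$ be a symmetric Lipschitz probability density with compact support. With a common bandwidth $h$ for its two density estimates, the estimator of \citet{Y18} is
\[
\wt F_n(t)=\frac{\wh h_3(t)+\wh h_1(t)\wt A(t)}{\wh h_3(t)+\wh h_1(t)},\qquad
\wh h_j(t)=\frac1{nh}\int\cK\Big(\frac{w-t}h\Big)\,dN_j(w),
\]
where $\wt A(t)=1-\exp(-\int_0^tdN_2/\Nb)$.

\begin{thm}\label{thm:kernel}
Assume (A1), and let $R$ be H\"older smooth of order $\beta\in(0,1+\kappa]$ near $J$. Let $h=n^{-\rho}$ with $1/(2\beta+1)<\rho<1$. For each system in $\cS$,
\[
\Big\{\frac{nh\,\{\wh h_1(t)+\wh h_3(t)\}}{B(t)\Fb(t)\int\cK^2}\Big\}^{1/2}\{\wt F_n(t)-F(t)\}
\]
is asymptotically standard normal for all $t\in J$ outside a set of Hausdorff dimension zero. The same is true at every $t$ for which $\{\gamma_n(t)\}$ is relatively compact in $L^1$.
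\end{thm}
See Appendix~\ref{app:kernel} for the proof. The factor $B\Fb$ may be replaced by its consistent estimator $(\wt F_n-\wt A)(1-\wt F_n)$.

\section{Queues with feedback}\label{sec:queue}

We now derive (A2) and (A3) from conditions on the operation of a queue. Let $(\mathcal H_s)$ be a filtration in calendar time that contains the record and the silent departures up to time $s$. Intensities refer to this filtration. A \emph{service opportunity} is a moment at which a server becomes available to the list. Suppose that arrivals, departures and opportunities never coincide, and that the following hold for some constant $L_0$.
\begin{enumerate}[({Q}1)]
\item Arrivals have intensity at most $L_0$, and each waiting patient leaves with intensity at most $L_0$.
\item Opportunities have intensity $\mu(s)\le L_0$, where $\mu$ is right-continuous and $E|\mu(\sigma+r)-\mu(\sigma)|\le L_0r$ for all $r>0$ and all finite stopping times $\sigma$.
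\item An arriving patient is either served at once or placed on an ordered list. At an opportunity, patients are called in order until one is present or the list is empty. The order may be changed in any way at arrivals and immediately after opportunities.
\end{enumerate}
Condition (Q2) holds if $\mu$ has bounded speed between jumps and jumps at a bounded rate. It allows several servers whose service times have bounded Lipschitz hazards. It also allows changes of service speed, made at a bounded rate, by the environment or by a manager who reads the record. Condition (Q3) includes first-come-first-served, last-come-first-served, random order and priorities.

\begin{prop}\label{prop:queue}
Under (Q1)--(Q3), assumption (A2) holds with $\kappa=1$. Suppose in addition that the system is a first-come-first-served queue with a fixed number of servers, none of which idles while the list is nonempty. If $ET<\infty$, and if the arrival intensity and the completion intensity of each busy server are at least $1/L_0$, then (A3) holds too.
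\end{prop}
We prove this in Appendix~\ref{app:queue}. Within these bounds the arrival intensity can be any function of time and of the past record.

\section{Discussion}

Pointwise nonparametric intervals for patience may be computed as if the records were independent, even when they come from one history of a system that reacts to them. The argument uses the orthogonality of the noise at different ages. It does not extend to root-$n$ statistics such as $\wh A(t)$, whose errors at different ages share the same noise.

The results have limitations. Unless Theorem~\ref{thm:main}.iii) applies, they give no guarantee at a prespecified $t$. The system in Theorem~\ref{thm:sharp} defeats such a point by monitoring the test there. The constant $K$ comes from a compactness argument, and we have not studied finite samples numerically. Finally, we let the system react to the patients, but the pairs $(T_i,Y_i)$ remain i.i.d. Patience that responds to visible crowding \citep{BT15} calls for a model with covariates.

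\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

We first generate the record in a different way. Let $T_i'$ and $T_i''$ be independent, possibly infinite, with distribution functions $A$ and $R$. Let patient $i$ report at age $T_i'$ if still on the list, and be found absent at a call at age $w$ if $T_i''\le w$.

This leaves the law of the record unchanged. To see this, fix $\Xi$ and the variables of all other patients. Let $w^*\le\infty$ be the age at which patient $i$ would be called in the absence of a report. The record depends on this patient only through one response: a report at an age $v\le w^*$, absence at $w^*$, or presence at $w^*$. Under both mechanisms these have probabilities $dA(v)$, $B(w^*)=S(w^*)R(w^*)$ and $\Fb(w^*)$. We may thus change the mechanism one patient at a time, and the first $m$ events involve only the first $m$ patients.

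i) Condition on $\Xi$ and on all the $T_i'$. Then $(i_k,w_k)$ is a function of $\delta_1,\dots,\delta_{k-1}$. The event that these outcomes take given values involves only the $T_i''$ of patients called earlier. Hence $pr(\delta_k=1\mid\cG_{k-1})=R(w_k)$, which gives i).

ii) The second bound is immediate from (A2). By i), Burkholder's inequality and (A2),
\[
EM(I')^4\le C\,EN(I')^2\le C(1+n|I'|)^2
\]
for every interval $I'$. We use the following case of Theorem~1 of \citet{M76}: if every sum of $j$ consecutive terms of a sequence has fourth moment at most $Cj^2$, then the maximum of the first $m$ absolute partial sums has fourth moment at most $C'm^2$. Split $I$ into $\lceil n|I|\rceil$ equal cells. This inequality controls $M$ over unions of consecutive cells. Inside one cell $|M|$ is at most a constant times the count $N$ of the cell, which has a bounded fourth moment by (A2). Summing these moments over the cells completes the first bound.

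iii) Put $M^\dagger(I)=N_2(I)-\int_I\Nb\,dA/S$. Consider the calendar-time filtration generated by $\Xi$, all the $T_i''$, and the record so far. In it, a listed patient reports with hazard $dA/S$ at the current age. Thus $M^\dagger(I)$ is the terminal value of a martingale with quadratic variation $N_2(I)\le\#\{i\le n:T_i'\in I\}$, and
\[
EM^\dagger(I)^4\le C\Big(1+n\int_IdA\Big)^2 .
\]
Repeating the argument for ii) with $n$ cells of equal $dA$-measure gives $\sup_I|M^\dagger(I)|=O_p(n^{1/2})$. The expression in iii) equals $\int_0^wdM^\dagger/\Nb$. Since $1/\Nb$ is monotone, integration by parts bounds it by $2\sup_I|M^\dagger(I)|/N_0$. Now use (A3). \qed

\subsection{Proof of Lemma~\ref{lem:A}}\label{app:A}

The atoms of $N_2$ have mass one. By Lemma~\ref{lem:basic}.iii) and (A3), any random function $\Nb^*$ with $\sup|\Nb^*-\Nb|=O_p(n^{1/2})$ therefore satisfies
\begin{equation}\label{eq:PL}
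\sup_{w\le\tau}\Big|\prod_{s\le w}\Big(1-\frac{N_2\{s\}}{\Nb^*(s)}\Big)-S(w)\Big|=O_p(n^{-1/2}).
\end{equation}
Let $\wt S$ be this product for $\Nb^*=\Nb-\sqrt n$. We work on the event that $N_0>2\sqrt n$ and $\wt S-B\ge\Fb(\tau)/2$, whose probability tends to one. Put $\wt V=B/(\wt S-B)$. By \eqref{eq:PL} and Lemma~\ref{lem:basic}.ii),
\[
\Delta_n:=\sup_I\Big|N_3(I)-\int_I\wt V\,dN_1\Big|=O_p(n^{1/2}).
\]

Fix $|\nu|\le\sqrt n$ and drop it from the notation. Write $\wh S=1-\wh A$ and $\wh V=\wh B/(\wh S-\wh B)\in[0,\infty]$. Call the observed ages, $t$ and $\tau$ the \emph{grid}. The jumps of $\wh A$ and $\wh B$ solve a finite-dimensional problem with linear constraints, whose objective is smooth near the solution. Let $\zeta\ge0$ be the multiplier of the constraint $\wh B(\tau)\le\wh S(\tau)$. Define the signed measure
\[
d\pi=\frac{dN_1}{\wh S-\wh B}+\zeta\,(\text{unit mass at }\tau)-\nu\,(\text{unit mass at }t),
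\]
and set
\[
H_A(s)=\pi[s,\tau]+\frac{N_0}{\wh S(\tau)},\qquad H_B(s)=\pi[s,\tau]-\int_{[s,\tau]}\frac{dN_3}{\wh B}.
\]
The Karush--Kuhn--Tucker conditions give, at every grid point $s$,
\begin{equation}\label{eq:KKT}
\Delta\wh A(s)H_A(s)=N_2\{s\},\quad H_B(s)\ge0,\quad\Delta\wh B(s)H_B(s)=0,\quad\zeta\{\wh S(\tau)-\wh B(\tau)\}=0 .
\end{equation}
Let $D(s)=\wh B(s-)H_B(s)\ge0$. Summation by parts and \eqref{eq:KKT} yield
\begin{equation}\label{eq:parts}
\int_{[s,\tau]}\wh B\,d\pi-N_3[s,\tau]=D(s),\qquad
\int_{[s,\tau]}\wh S\,d\pi+N_0=\wh S(s-)H_A(s)-N_2[s,\tau].
\end{equation}
Subtracting the first identity from the second, we find
\begin{equation}\label{eq:haz}
\frac{\Delta\wh A(s)}{\wh S(s-)}=\frac{N_2\{s\}}{\Nb(s)+D(s)-\nu\{\wh S(t)-\wh B(t)\}1\{s\le t\}} .
\end{equation}
The denominator is at least $\Nb(s)-\sqrt n$, so $\wh S/\wt S$ is nondecreasing. In view of \eqref{eq:PL} and \eqref{eq:haz}, it remains to show that $D\le\Delta_n+|\nu|$.

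The function $D$ vanishes at the jumps of $\wh B$ and before the first of them. Let $s$ be any other grid point, and let $u<s$ be the last jump of $\wh B$ before $s$. Let $I$ be the maximal interval starting at $u$ on which $\wh B$ is constant. For $w\in I$,
\[
\wh V(w)\ge\wt V(w)\iff\wh B(u)\ge B(w)\wh S(w)/\wt S(w).
\]
The right-hand expression is nondecreasing in $w$. Hence $\wh V\ge\wt V$ on an initial segment of $I$, and $\wh V<\wt V$ on the rest. If $s$ lies in the initial segment, the first identity in \eqref{eq:parts} gives
\[
D(s)=D(s)-D(u)\le N_3[u,s)-\int_{[u,s)}\wh V\,dN_1+|\nu|\le\Delta_n+|\nu| .
\]
Otherwise $\wh V<\wt V$ on $I'=I\cap[s,\tau]$. Either $I$ ends at a jump of $\wh B$, where $D=0$, or $\tau\in I'$, in which case $\wh V(\tau)<\infty$ and $\zeta=0$. In both cases
\[
D(s)\le\int_{I'}\wh V\,dN_1-N_3(I')+|\nu|\le\Delta_n+|\nu| .
\]
This bound holds simultaneously for all $|\nu|\le\sqrt n$ and all maximizers. \qed

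\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

We first identify the limit variables. We then prove two lemmas. One separates the local noise from the design, and the other passes from the noise to the statistics.

\paragraph{The limit variables.}
The two minima in \eqref{eq:Theta} are finite concave functions of $x$. Almost surely, for all $x$, neither is attained at $0$, because $\liminf\bW(z)/|z|=-\infty$ as $z\to0$ from either side. Thus the first is strictly increasing and the second is strictly decreasing. The first tends to $-\infty$ as $x\to-\infty$, and the second does so as $x\to\infty$. Hence $\Theta$ is an increasing homeomorphism.

We have $\bZ>x$ exactly when the minimizer of $\bW(z)+(z-x)^2$ is negative. By stationarity of increments and symmetry, $\bZ$ has the law of $\arg\min_z\{\bW(z)+z^2\}$, which is Chernoff's distribution.

\citet{BW01} define their limit as $\int(g_1^2-g_0^2)$. Here $g_1$ is the slope of the greatest convex minorant of $\bW(z)+z^2$. The function $g_0$ is the corresponding slope computed on each half-line separately, and truncated to be nonpositive on the left and nonnegative on the right. The two agree outside a compact set. For $x>0$, the integral $\int\{(g_1-2x)^+-(g_0-2x)^+\}\,dz$ equals the second minimum in \eqref{eq:Theta} minus the overall minimum, which is $\Theta(x)^-$. Integrating over $x>0$, and arguing symmetrically for $x<0$, gives
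\[
\int(g_1^2-g_0^2)=4\int_0^\infty\Theta^-+4\int_{-\infty}^0\Theta^+=\bD .
\]

Finally, write $\bW(z)=\bW^\perp(z)+\eta\max\{-1,\min(z,1)\}$, where $\eta=\{\bW(1)-\bW(-1)\}/2$ is normal and independent of $\bW^\perp$. Each $\Theta(x)$ is strictly decreasing in $\eta$. Hence both $\bZ$ and $\operatorname{sign}(\bZ)\bD=4\int_0^\infty\Theta^--4\int_{-\infty}^0\Theta^+$ are strictly increasing in $\eta$. So $\bZ$ and $\bD$ have no atoms.

\paragraph{Separating the noise from the design.}
Fix $\rho\in(0,1)$ and let $h=n^{-\rho}$. With the convention $M[t,s)=-M[s,t)$ for $s<t$, define
\[
X_{n,t}(z)=\{nhV(t)\}^{-1/2}M[t,t+zh).
\]
Let $\Phi$ be the countable set of rational linear combinations of indicators of intervals $[z,z')$ with rational endpoints. For $\varphi\in\Phi$, an integer $m\ge0$ and an event $\cA$, put
\[
e_n(t,\cA)=E\Big[1_\cA\,\gamma_n(t)^m\Big\{\exp\Big(\mathrm i\int\varphi\,dX_{n,t}+\tfrac12\gamma_n(t)\int\varphi^2\Big)-1\Big\}\Big].
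\]
We write $e_n(t)$ when $\cA$ is the whole sample space.

\begin{lem}\label{lem:dec}
Fix $\rho$, $\varphi$ and $m$.
\begin{enumerate}[i)]
\item For each $\eps>0$ there is $K$ such that, for all $n$, all systems in $\cS$ and all $\cA$, the set $\{t\in J:|e_n(t,\cA)|>\eps\}$ is covered by $K$ intervals of length $h$.
\item For each system in $\cS$, $e_n(t)\to0$ for all $t\in J$ outside a set of Hausdorff dimension zero.
\item If $\{\gamma_n(t)\}$ is relatively compact in $L^1$, then $e_n(t)\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
It suffices to consider large $n$. Let $\varphi$ vanish outside $[-z_0,z_0)$, and call $[t-z_0h,t+z_0h)$ the window of $t$. Put
\[
\theta_k=\{nhV(t)\}^{-1/2}\varphi\{(w_k-t)/h\}\,1\{i_k\le n\},
\]
but set $\theta_k=0$ once $3z_0Lnh$ earlier calls to the first $n$ patients have fallen in the window. Then $\theta_k$ is $\cG_{k-1}$-measurable. By (A2), the truncation has no effect with probability tending to one. Define
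\[
\cE_{n,t}=\prod_k\frac{\exp(\mathrm i\theta_k\xi_k)}{E\{\exp(\mathrm i\theta_k\xi_k)\mid\cG_{k-1}\}} .
\]
By Lemma~\ref{lem:basic}.i), the $k$th denominator is $\exp\{-\theta_k^2V(w_k)/2+O(|\theta_k|^3)\}$. Moreover $\sum\theta_k^2\le C$ and $\sum|\theta_k|^3\le C(nh)^{-1/2}$. The partial products therefore form a martingale bounded by a constant, and $E\cE_{n,t}=1$. By Lemma~\ref{lem:basic}.ii) and the continuity of $V$, we have $\sum\theta_k^2V(w_k)=\gamma_n(t)\int\varphi^2+o_p(1)$. Since all the variables involved are bounded,
\begin{equation}\label{eq:eE}
e_n(t,\cA)=E\{1_\cA\gamma_n(t)^m(\cE_{n,t}-1)\}+o(1),
\end{equation}
uniformly in $t$, $\cA$ and the system.

Suppose that $t$ and $t'$ have disjoint windows. At each step at most one of the factors of $\cE_{n,t}$ and $\cE_{n,t'}$ differs from $1$, and $\cG_{k-1}$ determines which one may do so. The partial products of $\cE_{n,t}\overline{\cE_{n,t'}}$ thus form a bounded martingale with mean one. Hence $\cE_{n,t}-1$ and $\cE_{n,t'}-1$ are orthogonal.

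i) Split $J$ into finitely many intervals $J_l$ of length at most $\eta$, and choose $t_l\in J_l$. For $t\in J_l$, (A2) gives $E|\gamma_n(t)^m-\gamma_n(t_l)^m|\le mL^m\eta^\kappa$. By \eqref{eq:eE} we can fix $\eta$, independently of $n$, $\cA$ and the system, so that for large $n$
\[
t\in J_l,\ \ |e_n(t,\cA)|>\eps\quad\Longrightarrow\quad\big|E\{1_\cA\gamma_n(t_l)^m(\cE_{n,t}-1)\}\big|>\eps/2 .
\]
Apply Bessel's inequality to the single random variable $1_\cA\gamma_n(t_l)^m$. It shows that any family of such points $t\in J_l$ with disjoint windows has at most $CL^{2m}/\eps^2$ members. Every other such point lies within $2z_0h$ of a member of a maximal family. This proves i).

ii) Let $n'\le n$ with $n/n'\to1$, and indicate the sample size by a superscript. We have $|N^n(I)-N^{n'}(I)|\le n-n'$. Applying Lemma~\ref{lem:basic}.ii) to a fixed short interval around $t$, and then shrinking it, shows that $E|\gamma_n(t)-\gamma_{n'}(t)|\to0$. Next let $I\subset I'$ be the intervals in the definitions of $X_{n,t}(z)$ and $X_{n',t}(z)$. By Lemma~\ref{lem:basic}.i),
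\[
E\{M^n(I)-M^{n'}(I')\}^2\le C\,E\{N^n(I)+N^{n'}(I')-2N^{n'}(I)\}=o(nh),
\]
because each of the three counts has mean $|z|nh\{E\gamma_n(t)+o(1)\}$. It follows that $e_n(t)-e_{n'}(t)\to0$.

Take $n_j=\lceil e^{\sqrt j}\rceil$, so that $n_{j+1}/n_j\to1$. If $e_n(t)\not\to0$, then for some integer $l$ the point $t$ belongs to infinitely many of the sets $\{|e_{n_j}|>1/l\}$. By i), the $j$th set is covered by $K_l$ intervals of length $n_j^{-\rho}$. Since $\sum_jn_j^{-\rho s}<\infty$ for every $s>0$, the points lying in infinitely many of these sets have $s$-dimensional Hausdorff measure zero. Take the union over $l$.

iii) For fixed $k$, the conditional expectation $E(\cE_{n,t}\mid\cG_k)$ is the product of the first $k$ factors, which tends to $1$ as $n\to\infty$. Approximating $E(\eta\mid\cG_\infty)$ in $L^1$ by $E(\eta\mid\cG_k)$ shows that $E\{\eta(\cE_{n,t}-1)\}\to0$ for every integrable random variable $\eta$. As $\cE_{n,t}$ is bounded, this convergence is uniform on compact subsets of $L^1$. Now use \eqref{eq:eE}.
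\end{proof}

Consider a sequence of sample sizes $n\to\infty$, each with a system in $\cS$, a point $t_n\in J$ and an event $\cA_n$. Call it \emph{regular} if $t_n$ converges and if $e_n(t_n)\to0$ and $e_n(t_n,\cA_n)\to0$ for all $(\varphi,m)$.

By Lemma~\ref{lem:basic}.ii), the oscillation of $X_{n,t}$ on an interval of length $\eta\ge1/(nh)$ has fourth moment at most $C\eta^2$. So $X_{n,t_n}$ is asymptotically tight for locally uniform convergence, with continuous limits. Let $(X,\gamma,\iota)$ be a subsequential limit in distribution of $(X_{n,t_n},\gamma_n(t_n),1_{\cA_n})$. By (A3), $0<\gamma\le L$. Since polynomials are dense in $C[0,L]$, regularity gives
\[
E\Big\{\exp\Big(\mathrm i\int\varphi\,dX\Big)\Bigm|\gamma,\iota\Big\}=\exp\Big(-\tfrac12\gamma\int\varphi^2\Big),\qquad\varphi\in\Phi .
\]
Thus, along a regular sequence,
\begin{equation}\label{eq:BM}
\gamma^{-1/2}X\ \text{ is a standard two-sided Brownian motion independent of }(\gamma,\iota).
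\end{equation}

\paragraph{From the noise to the statistics.}
Now take $\rho=1/3$. In the limits below, $b$, $B$, $\Fb$, $S$ and $V$ without an argument are evaluated at $\lim t_n$. Put
\[
a=\Big(\frac{4B\Fb}{b^2\gamma}\Big)^{1/3},\qquad\sigma=(\gamma Va)^{1/2}=\frac{\gamma ba^2}{2\Fb},\qquad\bW(z)=(\gamma a)^{-1/2}X(az).
\]
Then $\sigma ab=2B$. By \eqref{eq:BM}, $\bW$ is a standard Brownian motion independent of $(\gamma,\iota)$.

\begin{lem}\label{lem:stat}
Suppose that $(X_{n,t_n},\gamma_n(t_n),1_{\cA_n})\to(X,\gamma,\iota)$ in distribution along a regular sequence. Then, jointly with this convergence, $(Z_n(t_n),\lambda_n(t_n))\to(\bZ,\bD)$, where the limit is computed from this $\bW$ by \eqref{eq:Theta} and \eqref{eq:ZD}.
\end{lem}

\begin{proof}
Write $t$ for $t_n$. Fix $x,y\in\mathbb R$, and let $\nu=yn^{1/3}$ and $B_x=B(t)+xh$. We use the notation of Appendix~\ref{app:A} for this $\nu$. By Lemma~\ref{lem:A}, $0<B_x<\wh S(\tau)$ with probability tending to one.

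\emph{Step 1: switching.} For $s\in(0,\tau]\cup\{\tau+\}$ let
\[
Q(s)=N_3(0,s)-\int_{(0,s)}\frac{B_x}{\wh S-B_x}\,dN_1,\qquad Q_\nu(s)=Q(s)+\nu B_x1\{s>t\}.
\]
Set $H_B(\tau+)=\zeta$. Let $u$ be the first grid point with $\wh B(u)>B_x$, or $\tau+$ if there is none. In both cases \eqref{eq:KKT} gives $H_B(u)=0$. The measure $dN_3/v-dN_1/(\wh S-v)$ decreases in $v$. Also $\wh B\le B_x$ before $u$, and $\wh B>B_x$ from $u$ on. Hence, for $s$ in the grid or $s=\tau+$,
\[
0\le B_x\{H_B(s)-H_B(u)\}\le Q_\nu(s)-Q_\nu(u).
\]
So $u$ minimizes $Q_\nu$. Put $\Theta_n(x,y)=n^{-1/3}\{\min_{s\le t}Q_\nu-\min_{s>t}Q_\nu\}$. Since $\wh B(t)>B_x$ exactly when $u\le t$,
\begin{equation}\label{eq:switch}
\Theta_n(x,y)<0\ \Rightarrow\ \wh B(t)>B_x,\qquad\Theta_n(x,y)>0\ \Rightarrow\ \wh B(t)\le B_x .
\end{equation}

\emph{Step 2: the local limit.} We have $Q(s)-Q(t)=M[t,s)+\int_{[t,s)}\psi\,dN_1$, where $\psi=V-B_x/(\wh S-B_x)$. By Lemma~\ref{lem:A}, uniformly in $w\le\tau$,
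\begin{equation}\label{eq:psi}
\psi(w)=\frac{S(w)\{B(w)-B_x\}}{\Fb(w)\{S(w)-B_x\}}+O_p(n^{-1/2}).
\end{equation}
Thus $\psi(t+zh)/h\to S(bz-x)/\Fb^2$ in probability, locally uniformly in $z$. The definition of $M$ gives
\begin{equation}\label{eq:N1}
dN_1=(1-R)\,d(N-M).
\end{equation}
By Lemma~\ref{lem:basic}.ii), it follows that $N_1[t+zh,t+z'h)/(nh)=(z'-z)\gamma_n(t)\Fb/S+o_p(1)$ for $z<z'$. Therefore $P_n(z)=n^{-1/3}\{Q(t+zh)-Q(t)\}$ converges in distribution, locally uniformly, to
\begin{equation}\label{eq:local}
V^{1/2}X(z)+\frac\gamma\Fb\Big(\frac{bz^2}2-xz\Big)=\sigma\Big\{\bW\Big(\frac za\Big)+\Big(\frac za\Big)^2-2\,\frac x{ab}\,\frac za\Big\}.
\end{equation}

\emph{Step 3: localization.} We claim that
\begin{equation}\label{eq:loc}
\lim_{z_1\to\infty}\limsup_n\ pr\Big\{\inf_{|z|\ge z_1}P_n(z)\le1\Big\}=0 .
\end{equation}
We treat $z>0$; the other side is symmetric. By \eqref{eq:psi} and (A1) there are positive constants $c_1,C_1,r_0$ such that, with probability tending to one,
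\[
\psi(w)\ge c_1\min(w-t,r_0)-C_1h\qquad\text{for all }w\ge t .
\]
The negative part of $\psi$ on $[t,\tau]$ therefore has $N_1$-integral $O_p(n^{1/3})$.

Fix small $c>0$ and $\eta\in(0,r_0)$, and a large integer $j_0$. For $j\ge j_0$ let $r_j=2^jh$ and $I_j=[t+r_j/2,t+r_j)$, and let $j_1$ be the largest $j$ with $r_j\le\eta$. By (A3), Lemma~\ref{lem:basic}.ii) and Markov's inequality, $(N-M)(I_j)\ge cnr_j/4$ for all $j_0\le j\le j_1$, except with probability at most
\[
\omega(c)+\frac Cc\sum_{j=j_0}^{j_1}\{r_j^\kappa+(nr_j)^{-1/2}\}\le\omega(c)+\frac Cc(\eta^\kappa+n^{-1/3}).
\]
By \eqref{eq:N1} we then have $\int_{I_j}\psi\,dN_1\ge c_2nr_j^2=c_24^jn^{1/3}$, where $c_2>0$ depends on $c$ but not on $\eta$ or $j_0$. On the other hand, Lemma~\ref{lem:basic}.ii) gives
\[
pr\Big\{\sup_{t\le s\le t+r_{j+1}}|M[t,s)|>\tfrac12c_24^jn^{1/3}\Big\}\le Cc_2^{-4}4^{-3j}.
\]
Outside these events, $P_n(z)\ge c_24^{j_0}/2-O_p(1)$ for $2^{j_0}\le z\le2^{j_1}$. For larger $z$, the integral over $I_{j_1}$ is at least $c_2n\eta^2/4$, while $\sup_I|M(I)|=O_p(n^{1/2})$. Choosing first $c$, then $\eta$, and then $j_0$ proves \eqref{eq:loc}.

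\emph{Step 4: the estimator.} By \eqref{eq:local} and \eqref{eq:loc}, $\Theta_n(x,y)\to\sigma\Theta\{x/(ab)\}-By$, jointly for all rational $x,y$ and with $(X_{n,t},\gamma_n(t),1_{\cA_n})$. Define
\[
G_n(y)=n^{1/3}\{\wh A_\nu(t)+\wh B_\nu(t)-F(t)\},\qquad\nu=yn^{1/3},
\]
using $(\wh A,\wh B)$ when $y=0$. By Lemma~\ref{lem:A}, $G_n(y)=n^{1/3}\{\wh B_\nu(t)-B(t)\}+o_p(1)$. Consider any joint subsequential limit $G(y)\in[-\infty,\infty]$ of these variables, for rational $y$. By \eqref{eq:switch}, almost surely $G(y)\ge x$ whenever $\sigma\Theta\{x/(ab)\}<By$, and $G(y)\le x$ whenever the reverse strict inequality holds. Hence
\[
G(y)=ab\,\Theta^{-1}(By/\sigma).
\]
Since $ab=(4bB\Fb/\gamma)^{1/3}$, the case $y=0$ gives $Z_n(t)\to\bZ$.

\emph{Step 5: the likelihood ratio.} Let
\[
\Psi(\nu)=\max\big[\ell(A',B')+\nu\{A'(t)+B'(t)-F(t)\}\big].
\]
This function is convex, and $\wh A_\nu(t)+\wh B_\nu(t)-F(t)$ is a subgradient at $\nu$. So $G_n$ is nondecreasing and $\Psi(yn^{1/3})-\Psi(0)=\int_0^yG_n$. The profile $\theta\mapsto\max\{\ell:A'(t)+B'(t)=\theta\}$ is concave and finite on $(0,1)$. It thus has a supergradient at $F(t)$, and its value there is $\min_\nu\Psi(\nu)$. Therefore
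\[
\lambda_n(t)=-2\min_y\int_0^yG_n .
\]
This functional of a nondecreasing function is continuous, for convergence at the rationals, at every increasing homeomorphism $G$ of $\mathbb R$. Hence
\[
\lambda_n(t)\to-\frac{2\sigma ab}B\min_v\int_0^v\Theta^{-1}=-4\int_0^{\Theta(0)}\Theta^{-1}=4\int_{\bZ}^0\Theta=\bD.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are countably many pairs $(\varphi,m)$. By Lemma~\ref{lem:dec}.ii), the constant sequence $t_n=t$, with trivial events, is therefore regular for all $t$ outside a set of dimension zero. By Lemma~\ref{lem:dec}.iii), it is also regular under the hypothesis of part iii). Applying Lemma~\ref{lem:stat} along subsequences proves parts i) and iii).

For part ii), enumerate the pairs $(\varphi,m)$. We claim that there is an integer $j$ with the following property. If $n\ge j$, and if $|e_n(t)|$ and $|e_n(t,\cA)|$ are at most $1/j$ for the first $j$ pairs, then the discrepancies in part ii) are at most $\eps$, whatever the system in $\cS$. Otherwise there would be a counterexample for every $j$, and a subsequence of these would be regular. This contradicts Lemma~\ref{lem:stat}, because $(\bZ,\bD)$ is independent of $\iota$ and has continuous marginal distribution functions. Now apply Lemma~\ref{lem:dec}.i) to these $2j$ conditions. For $n<j$, cover all of $J$.
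\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $p_n$ be the covered fraction of $J$, and let $\cA=\{p_n<1-\alpha-\eta\}$ with $\eta>0$. Integrating the bound of Theorem~\ref{thm:main}.ii) over $t$ gives
\[
\eta\,pr(\cA)\le\big|E[1_\cA\{p_n-(1-\alpha)\}]\big|\le\eps+Kn^{-1/3}/|J| .
\]
As $\eps$ is arbitrary, $pr(\cA)\to0$ uniformly over $\cS$. The upper tail is treated in the same way.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We use sampling to a foregone conclusion \citep{A54}, with a bounded number of looks in each stage. Patients arrive $\tau+1$ time units apart. Each is either served on arrival or \emph{held}. A held patient is due to be called at an independent age, which has density $c_0/S$ on $(0,\tau]$ and otherwise equals $\tau+1/2$. The constant $c_0$ is chosen so that the latter case has probability $1/2$. The records of the successive held patients are i.i.d. Let $\lambda_m^*(t)$ be the statistic computed from the first $m$ of them. If $m(n)$ of the first $n$ patients are held, then $\lambda_n(t)=\lambda^*_{m(n)}(t)$.

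The i.i.d.\ sequence has the nonrandom density $c_0$. By \eqref{eq:eE}, every convergent sequence of points is regular for it. Fix $t$ and an integer $p$. By the multivariate central limit theorem and Lemma~\ref{lem:stat}, as $m\to\infty$,
\begin{equation}\label{eq:looks}
\big(\lambda^*_{2^jm}(t)\big)_{1\le j\le p}\to(\bD_j)_{1\le j\le p}\quad\text{in distribution}.
\end{equation}
Here $\bD_j$ is computed from a Brownian motion $\bW_j$. These motions are jointly Gaussian, with
\[
E\,\bW_j(z)\bW_{j+l}(z')=2^{-l/3}\min(|z|,2^{-l/3}|z'|)\,1\{zz'>0\},\qquad l\ge0 .
\]
The sequence $(\bW_j)$ is stationary and its covariances tend to zero, so it is ergodic. Its law does not depend on $t$. Since $pr(\bD>d_\alpha)=\alpha>0$, we can fix $p$ with $pr(\max_{j\le p}\bD_j\le d_\alpha)<\eps$.

Let $n_k=2^{(p+1)k}$, and let $t_1,t_2,\dots$ list every rational interior point of $J$ infinitely often. Hold the first patient. Stage $k$ consists of the patients $n_{k-1}<i\le n_k$. In this stage the system holds patients, and computes $\lambda_m^*(t_k)$ whenever the total number held reaches $m=2^jn_{k-1}$, $1\le j\le p$. At the first value above $d_\alpha$, or after the last look, it switches to service on arrival for the rest of the stage.

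Take $\gamma_n\equiv c_0m(n)/n$. Then $N(I)-n\int_I\gamma_n$ is a centred binomial random walk evaluated at $m(n)\le n$, and Doob's inequality gives (A2). Also $m(n)\ge2^{-2p-1}n$, and $N_0/m(n)\to S(\tau)/2$ almost surely. So (A3) holds.

By construction, $F(t_k)\in CI_{n_k}(t_k)$ only if none of the $p$ looks in stage $k$ rejects. By \eqref{eq:looks}, the coverage at each rational interior point is below $\eps$ for infinitely many $n$.

For fixed $n$, almost surely a given $t$ is not an observed age. The profile log-likelihood is then the same continuous function of $\theta\in(0,1)$ for all points near $t$, so $\lambda_n$ is continuous at $t$. By Fatou's lemma, the set $\mathcal O_n=\{t\in J:pr(\lambda_n(t)\le d_\alpha)<\eps\}$ is relatively open. Thus $\bigcap_l\bigcup_{n\ge l}\mathcal O_n$ is a dense $G_\delta$ set, which proves i).

By asymptotic equicontinuity of the noise and Lemma~\ref{lem:stat}, \eqref{eq:looks} holds jointly, with the same limit, at $t$ and at any points $t+o(m^{-1/3})$. Along the stages with $t_k=t$, the coverage at any points $t+o(n_k^{-1/3})$ is therefore eventually below $\eps$. If ii) failed for every $c$, we could choose such points with coverage at least $\eps$ along a subsequence. This proves ii). \qed

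\subsection{Proof of Theorem~\ref{thm:kernel}}\label{app:kernel}

Write $k(w)=\cK\{(w-t)/h\}$ and $k^*(w)=k(w)\{R(w)-R(t)\}/\{1-R(t)\}$. By \eqref{eq:N1},
\[
nh\{\wh h_3(t)-V(t)\wh h_1(t)\}=\int k\,dM+\int k^*\,d(N-M).
\]
The function $k^*$ is supported on an interval of length $O(h)$. Its total variation is $o(1)$, because $R$ is continuous and monotone. Integration by parts, (A2) and Lemma~\ref{lem:basic}.ii) give
\[
\int k^*\,d(N-M)=n\int k^*\gamma_n+o_p\{(nh)^{1/2}\}.
\]
By the symmetry of $\cK$, we have $\int k^*=O(h^{1+\beta})$. By (A2), $E\int|k^*|\,|\gamma_n-\gamma_n(t)|=O(h^{1+\min(\beta,1)+\kappa})$. As $\beta\le1+\kappa$ and $nh^{2\beta+1}\to0$, the term $n\int k^*\gamma_n$ is also $o_p\{(nh)^{1/2}\}$.

Lemma~\ref{lem:basic} further gives $\wh h_1+\wh h_3=\gamma_n+o_p(1)$, $\wh h_1=(1-R)\gamma_n+o_p(1)$ and $\wt A-A=O_p(n^{-1/2})$ at $t$. Expanding $1-\wt F_n=(1-\wt A)/(1+\wh h_3/\wh h_1)$ and using (A3), we obtain
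\[
(nh)^{1/2}\{\wt F_n(t)-F(t)\}=\frac{\{B(t)\Fb(t)\}^{1/2}}{\gamma_n(t)}\int\cK\,dX_{n,t}+o_p(1).
\]
The map $X\mapsto\int\cK\,dX=-\int X\cK'$ is continuous. The theorem follows from Lemma~\ref{lem:dec} and \eqref{eq:BM}. \qed

\subsection{Proof of Proposition~\ref{prop:queue}}\label{app:queue}

Let $a_i$ be the arrival time of patient $i$. Let $\chi_i(s)=1$ if at time $s$ this patient is on the list and nobody ahead is still present, and let $\chi_i(s)=0$ otherwise. The patient is called at an opportunity at time $s$ exactly when $\chi_i(s-)=1$. Define
\[
\gamma_n(w)=\frac1n\sum_{i\le n}\mu(a_i+w)\chi_i(a_i+w)\le L_0 .
\]
Between the stopping times $a_i+u<a_i+v$, the indicator $\chi_i$ can change only if one of four things happens: an arrival, an opportunity, a report by patient $i$, or the departure of the first present patient on the list at time $a_i+u$. Together these have probability at most $4L_0(v-u)$. With (Q2), this gives $E|\gamma_n(u)-\gamma_n(v)|\le C|u-v|$.

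Put $H(s)=\sum_{i\le n}\chi_i(s-)1\{s-a_i\in I\}$. Then $N(I)-n\int_I\gamma_n$ is the stochastic integral of $H$ against the compensated process of opportunities. By the Burkholder--Rosenthal inequality, its fourth moment is at most
\[
C\,E\Big(\int H^2\mu\,ds\Big)^2+C\,E\int H^4\mu\,ds .
\]
Let $m_i$ be the number of arrivals in $[a_i,a_i+\tau]$. By (Q1), $m_i-1$ is stochastically smaller than a Poisson variable with mean $L_0\tau$. Considering the earliest patient whose age lies in $I$, we see that $H(s)^p\le\sum_{i\le n}m_i^p1\{s-a_i\in I\}$. Hence $\int H^p\,ds\le|I|\sum_{i\le n}m_i^p$. The fourth moment is thus at most $C\{(n|I|)^2+n|I|\}$, which proves (A2).

For (A3), note that the expected number of patients present and waiting at any fixed time is at most $L_0ET$. Split $[0,n/(2L_0)]$ into blocks of length $\tau+3$, discarding the remainder. With probability tending to one, fewer than $n$ patients arrive in this period. Call a block \emph{good} if at most $m$ patients are present and waiting at its start. By Markov's inequality, at least half of the blocks are good, except with probability at most $2L_0ET/m$.

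Consider the following course of events in a block. In the first time unit nobody arrives and the list empties. In the second, the number of arrivals exceeds the number of servers. No service ends after the first unit, and the first of these arrivals who has to wait stays beyond age $\tau$. In a good block, at most $m+1$ completions are needed to empty the list. The bounds on the intensities therefore give this course of events conditional probability at least some $p_m>0$, given the past.

Whenever it occurs, one patient heads the list at all ages in $(0,\tau]$ while all servers are busy. That patient contributes $1$ to $N_0$, and at least $1/L_0$ to $n\gamma_n(t)$ for every $t$. By the law of large numbers for bounded martingale differences, there is $c_m>0$ with
\[
\limsup_n\ pr\Big\{\min\Big(\inf_{t\in J}\gamma_n(t),N_0/n\Big)<c_m\Big\}\le2L_0ET/m .
\]
Letting $m\to\infty$ gives (A3). \qed

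\end{document}
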